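# Independent Learning and Sparse Equilibrium Computation in Two-Player Markov Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent learning in general-sum Markov games in which each player sees the state and its own reward, but not the other player's actions. Foster, Golowich and Kakade proved that attaining low regret against history-dependent deviations is as hard as approximating Nash equilibria once there are three players. They left the two-player case open. We show that it admits a polynomial-time approximation scheme.

1. For a two-player game of size $n\ge 1/\epsilon$, one can compute in time $\mathrm{poly}(n)$ an $\epsilon$-coarse correlated equilibrium that uses $\widetilde O(\epsilon^{-1})\cdot\log n$ shared random bits for the entire episode.
2. If the game is unknown, two independent learners can both attain average regret $\epsilon$ against all history-dependent deviations within $n^{\widetilde O(1/\epsilon)}$ episodes. They use only their own trajectories and have no shared randomness.

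Under the Exponential Time Hypothesis for PPAD, neither guarantee is possible with three players. The main difficulty is that a deviator can spy on its opponent, without being detected, until it has learned the shared bits. We show that logarithmically many linear programs produce a stage equilibrium in which such information is costly unless honest play itself exposes deviations. Whether the number of episodes can also be polynomial in $1/\epsilon$ remains open.

## 1 Introduction

Markov games [Sha53] are the standard model of multi-agent reinforcement learning. In each episode, the players move through a sequence of states, and their joint action determines the rewards and the next state. A basic goal is to find learning rules that the players can run separately, on their own observations, and that lead to equilibrium.

### 1.1 Independent learning with two players

In normal-form games, no-regret learning achieves this goal: if all players have small regret, their average play is a coarse correlated equilibrium (CCE). In Markov games, the natural benchmark is the best history-dependent policy in hindsight.

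Foster, Golowich and Kakade [FGK23] observed that $T$ episodes of independent no-regret learning yield a *$T$-sparse* CCE, that is, a uniform mixture of $T$ product policies. They reduced approximate bimatrix Nash equilibrium to the problem of finding one. Their reduction applies to three players with arbitrary policies, and to two players restricted to Markov policies. They asked whether two unrestricted players face the same barrier.

**Problem 1.1.** *Can two players who do not observe each other's actions efficiently attain small regret against all history-dependent deviations?*

**Earlier approaches.** V-learning [JLWY21] finds a CCE efficiently, but executing that CCE requires fresh shared randomness at every step. Erez et al. [ELS+22] bound regret only against Markov deviations. Yorulmaz, Aydın and Başar [YAB26] allow all deviations, with a number of episodes exponential in the horizon.

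Chen et al. [CDF+26] recently showed that explicitly given two-player games have efficiently computable $O(1/\epsilon)$-sparse CCE, with non-uniform weights. Applied to a Markov game, their method optimizes over strategy sets whose dimension is exponential in the horizon. To our knowledge, no polynomial-time algorithm was known for Problem 1.1, even at small constant accuracy.

### 1.2 Our contributions

We answer Problem 1.1 positively for every fixed accuracy. We work in the model of [FGK23] and make no assumption on reachability or on the quality of monitoring. Below, $n$ bounds both the size of the game and $1/\epsilon$.

**Theorem 1.2 (informal version of Theorem 3.1).** *For every two-player Markov game, a succinct description of an $n^{\widetilde O(1/\epsilon)}$-sparse $\epsilon$-CCE can be computed in randomized time $\mathrm{poly}(n)$.*

**Theorem 1.3 (informal version of Theorem 4.1).** *In an unknown two-player Markov game, independent learners with bandit feedback can both attain average regret $\epsilon$ in $n^{\widetilde O(1/\epsilon)}$ episodes, using $\mathrm{poly}(n)$ time per episode.*

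It follows that the three-player reduction of [FGK23] has no two-player counterpart, unless bimatrix Nash equilibrium has a polynomial-time approximation scheme (Corollary 3.2).

These results do not settle the whole two-player question. At inverse-polynomial accuracy our sparsity is superpolynomial, so hardness in that regime is still possible.

**Proof techniques: a price on information.** We first design a mediator that uses fresh randomness at every step. It has the additional property that a deviator loses payoff in proportion to the information it gathers about that randomness. A profitable deviator therefore gathers little, and a short seed can replace the mediator. The main new ingredient is Lemma 3.3, which constructs the required stage equilibria through a contraction argument on successive dual solutions.

### 1.3 Organization

Section 2 gives the model. Sections 3 and 4 state the results and outline their proofs, and Section 5 discusses them. Complete proofs are in the appendices.

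**Notation.** We write $\Delta(X)$ for the distributions on $X$ and identify an element with its point mass. Throughout, $i$ is a player and $j$ is the other player. In a function subscripted by a player, that player's action is listed first.

## 2 Preliminaries

### 2.1 Markov games

A two-player Markov game $\mathcal G$ has states $\mathcal S$, horizon $H$, joint actions $\mathcal A=\mathcal A_1\times\mathcal A_2$, an initial distribution $\rho$, transitions $P_h(\cdot\mid s,a)$ and deterministic rewards $R_{i,h}(s,a)$. We assume
$$\sum_{h=1}^H\max_{s,a}|R_{i,h}(s,a)|\le1.$$
This includes the normalization $|R_{i,h}|\le 1/H$ of [FGK23]. The size $|\mathcal G|$ is the maximum of $|\mathcal S|$, $|\mathcal A_1|$, $|\mathcal A_2|$, $H$ and the bit length of any reward or probability.

Both players see the initial state. After each step, player $i$ receives the *observation* $o_i=(r_i,s')$, consisting of its own reward and the next state. It sees nothing else.

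### 2.2 Policies and value functions

A *policy* of player $i$ maps its history of states, own actions and own rewards to a distribution on $\mathcal A_i$. It is *Markov* if it depends only on the step and the current state. In a product policy $\sigma=\sigma_1\times\sigma_2$, the players randomize independently. We write $V_i^\sigma$ for the expected total reward of player $i$.

### 2.3 Equilibria, regret and independent learning

The regret of player $i$ on product policies $\sigma^1,\dots,\sigma^T$ is
$$\mathrm{Reg}_{i,T}=\max_{\pi}\sum_{t=1}^T\Big(V_i^{\pi\times\sigma_j^t}-V_i^{\sigma^t}\Big).$$
The maximum is over all policies of player $i$ and is attained by a deterministic one. The sequence is a *$T$-sparse $\epsilon$-CCE* if both regrets are at most $\epsilon T$.

An *independent learning algorithm* chooses each episode's policy using only its player's earlier trajectories and private coins.

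## 3 Computing sparse equilibria

### 3.1 Main result

**Theorem 3.1.** *There is a randomized algorithm with the following guarantee. Given a two-player Markov game $\mathcal G$, an accuracy $\epsilon\in(0,1/2]$ and an integer $n\ge\max\{|\mathcal G|,1/\epsilon\}$, it runs in time $\mathrm{poly}(n)$. It outputs a power of two $T$ with*
$$\log T=O\big(\epsilon^{-1}\log(1/\epsilon)\log n\big),$$
*and, for each player $i$, a circuit that evaluates a policy $\sigma_i^t$ given $t$ and a history. With probability at least $1-2^{-n}$, the sequence $\sigma^1,\dots,\sigma^T$ is a $T$-sparse $\epsilon$-CCE.*

The deviator is computationally unbounded and knows both circuits. Only the index $t$ is hidden from it. For fixed $\epsilon$, all $T$ policies can be listed in polynomial time.

For comparison, [FGK23, Theorem 4.3] states the following for $1<T<\exp(\epsilon^2n/16)$. Suppose that $T$-sparse $\epsilon$-CCE with circuits of size $N$ can be found in time $U$ for three-player games of size $n$. Then $50\epsilon$-Nash equilibria of bimatrix games with $\lfloor n/2\rfloor$ actions can be found in randomized time $\mathrm{poly}(n,T,N,U,1/\epsilon)$.

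**Corollary 3.2.** *The two-player version of this reduction does not hold, unless bimatrix Nash equilibrium has a randomized polynomial-time approximation scheme.*

*Proof.* For fixed $\epsilon$, Theorem 3.1 gives $T,N,U\le\mathrm{poly}(n)$. In particular, $T<\exp(\epsilon^2n/16)$ for large $n$. ∎

Such an approximation scheme would contradict the randomized Exponential Time Hypothesis for PPAD [Rub16].

### 3.2 Proof overview

**Why hidden actions matter.** A sparse CCE must reuse a short seed over many steps. A deviator who sees enough of the opponent's play can decode the seed and then predict the opponent.

If actions are observed, there is a natural defense: a player who does not know the seed soon disobeys a recommendation and can be punished. With hidden actions, this defense fails. A player may have a spying action whose reward encodes the opponent's move, and which looks exactly like honest play to the opponent. We cannot simply prescribe this action as a way of monitoring, since it may expose its user to other deviations.

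**Pricing information.** Fix a step and a state. Let $O_i(a_i,a_j)$ be the law of $i$'s observation, extended linearly to mixed actions of $j$. We compare laws using the triangular discrimination $D$ and its variational lower bound $\psi_f\le D$:
$$D(p,q)=\sum_o\frac{(p(o)-q(o))^2}{p(o)+q(o)},\qquad 
\psi_f(p,q)=2(\mathbb E_qf-\mathbb E_pf)-\mathbb E_pf^2-\mathbb E_qf^2 .$$

**Lemma 3.3 (stage equilibrium).** *Let $Q_1,Q_2:\mathcal A\to[-1,1]$ be payoffs, let $O_1,O_2$ be observation laws on finite sets, and let $b,\tau\in(0,1]$. In time polynomial in the input length and $1/\tau$, one can compute*

- *a distribution $\mu\in\Delta(\mathcal A)$ and reference actions $g_i\in\Delta(\mathcal A_i)$,*
- *test functions $f_{j,a}$, for $a\in\mathcal A$, from $j$'s observations to $[-1,1]$, and*
- *detection rates $d_i\in[0,2]$,*

*such that for each player $i$ and each $y\in\mathcal A_i$,*
$$\mathbb E_{a\sim\mu}\,\psi_{f_{j,a}}\big(O_j(a_j,a_i),O_j(a_j,y)\big)\ \ge\ d_i, \tag{1}$$
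$$\mathbb E_{a\sim\mu}\Big[Q_i(y,a_j)-Q_i(a)+b\,D\big(O_i(y,a_j),O_i(y,g_j)\big)\Big]\ \le\ 72b\,(d_1+d_2)+\tau. \tag{2}$$

Inequality (1) says that $j$ collects evidence at rate $d_i$ against any player $i$ who does not know the recommendation. Inequality (2) says that every action, including one that is never recommended, pays $b$ per unit of information. It holds up to an allowance proportional to the detection rates. The constant 72 does not depend on the number of actions or observations.

**Bounding the allowance.** The mediator keeps a counter for each player $i$, which advances at rate $d_i$. Before this counter reaches $L=O(\log(1/\epsilon))$, a deviating player $i$ is caught with high probability and held to its minmax value.

Once the counter reaches $L$, we may therefore ignore $i$'s incentives. Player $i$ switches to its maxmin policy and $j$ best responds, which requires no further correlation. The total allowance in an episode is thus $O(bL)$, so we can take $b$ of order $\epsilon/L$.

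**Shortening the seed.** Payoffs are bounded, so a deviator has no incentive to buy more than $O(1/b)$ units of information. This corresponds to $O(b^{-1}\log n)$ bits. A list of $n^{O(1/b)}$ samples of the mediator's randomness then serves as well as the mediator itself.

**Sources of the ideas.** Pairing a maxmin policy with a best response comes from Littman and Stone [LS05]. Testing obedience to private recommendations, and the role of undetectable but more informative deviations, go back to Lehrer [Leh92] and Hillas and Liu [HL95]. Solan and Vieille [SV02] use mediators with minmax threats in stochastic games.

Evaluating a dual solution at a product distribution is due to Hart and Schmeidler [HS89] and was made algorithmic in [PR08]. Our proof evaluates two successive dual solutions at a common product distribution. The sampling step is a soft-covering argument in the style of [HV93], and the reuse of a short seed is in the spirit of [NZ96].

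## 4 Independent learning in unknown games

Now suppose the rewards and transitions are unknown. Each player knows its own index, its action set, the state set, $\epsilon$ and $n$.

**Theorem 4.1.** *Let $\epsilon\in(0,1/2]$ and $n\ge1/\epsilon$. There are two independent learning algorithms, each using $\mathrm{poly}(n)$ time per episode, and a number $K_0=n^{O(\epsilon^{-1}\log(1/\epsilon))}$ with the following property. In every two-player Markov game with $|\mathcal G|\le n$, with probability at least $1-2^{1-n}$,*
$$\mathrm{Reg}_{i,K}\le\epsilon K\qquad\text{for both players and all }K\ge K_0 .$$

Tuning $\epsilon$ to a given number of episodes $K$ gives average regret $\widetilde O(\log|\mathcal G|/\log K)$, where $\widetilde O$ hides powers of $\log\log K$.

**Proof overview.** The players first perform four rounds of alternating best responses. If either player is nearly unaffected by the other's change of policy, they have found an approximate Nash equilibrium. Otherwise each has found a way to influence the other's rewards, and they can exchange bits through play, as in uncoupled dynamics [HM10]. They then estimate the game together, apply Theorem 3.1, and cycle through the resulting policies.

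The ability to signal does not by itself make the problem easy. The comparator is chosen after all of the algorithms' coins are fixed, and the lower bounds of [FGK23] hold even for centralized algorithms.

## 5 Discussion and interpretation

### 5.1 Comparison with the lower bounds

Both ways in which we depart from the hard settings of [FGK23] are necessary, under the hypothesis following Corollary 3.2. First, our policies have memory: they keep two counters and one test statistic. By [FGK23, Theorem 3.2], Markov policies cannot achieve the same guarantee.

Second, there are only two players. The minimax theorem then lets a single opponent hold a deviator to the value that the deviator can guarantee. With three players, such a punishment can itself require fresh correlation at every step. The later lower bounds for extensive-form games [AKSZ24, PR24] also use a third player.

### 5.2 On the role of shared randomness

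A CCE computed by backward induction draws shared randomness at each of the $H$ steps. Theorem 3.1 reduces this to one seed whose length is logarithmic in $H$. The running time is polynomial in $1/\epsilon$ even when the number of seed values is not.

### 5.3 Other models

The proof of Theorem 3.1 only requires that each observation take at most $n^3$ values and include the player's reward and the next state. It therefore also covers stochastic rewards and additional noisy private signals.

Truncation extends it to $\gamma$-discounted games with values normalized to $[-1,1]$. The sparsity becomes $(|\mathcal G|/((1-\gamma)\epsilon))^{\widetilde O(1/\epsilon)}$, which is polynomial in the effective horizon.

### 5.4 Limitations

The exponent $1/\epsilon$ arises because honest players may pay for the observations that their tests use, while a deviator can save this cost. We do not know whether that dependence is necessary. Theorem 4.1 is also a self-play guarantee only. Against arbitrary opponents, no-regret learning is statistically intractable [LWJ22].

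## A Additional preliminaries

We use the convention $0/0=0$. We also use Ville's inequality: a nonnegative supermartingale that starts at 1 reaches $1/\delta$ with probability at most $\delta$. The following facts are of a standard kind (see [Top00]); we prove them to fix the constants.

**Lemma A.1.** *Let $p,q,q'$ be distributions on a finite set $Y$.*

(a) *$0\le D(p,q)\le2$ and $D(p,q')\le4D(p,q)+4D(q,q')$.*

(b) *With $f^*=(q-p)/(p+q)$, we have $D(p,q)-\psi_f(p,q)=\sum_o(p+q)(f-f^*)^2$. Consequently $D$ is convex in $q$, and $|D(p,q)-D(p,q')|\le3\|q-q'\|_1$.*

(c) *If $|f|\le1$, then $w=1+(f-\mathbb E_pf)/8$ is positive, $\mathbb E_pw=1$, and $\mathbb E_q[1/w]\le1-\psi_f(p,q)/16$.*

(d) *If $n\ge2$, $|Y|\le n^3$ and $\tilde q=(1-1/n)q+\mathrm{Unif}(Y)/n$, then*
$$\mathrm{KL}(p\,\|\,\tilde q)\le24\ln n\cdot\big(D(p,q)+2/n\big).$$

*Proof.* (a) We have $D(p,q)\le\|p-q\|_1\le 2$. Also, $D(p,q)$ lies between $\|\sqrt p-\sqrt q\|_2^2$ and twice that quantity. The Euclidean triangle inequality gives the second claim.

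(b) The identity follows by completing the square. Thus $D=\max_{|f|\le1}\psi_f$. Each such $\psi_f$ is affine in $q$, with coefficients $2f-f^2\in[-3,1]$.

(c) Let $u=w-1\in[-1/4,1/4]$. Then $1/(1+u)\le1-u+2u^2$. Moreover,
$$\mathbb E_qu=\frac{\mathbb E_qf-\mathbb E_pf}{8},\qquad \mathbb E_qu^2\le\frac{\mathbb E_qf^2+\mathbb E_pf^2}{32}.$$
Substituting gives the claim.

(d) Let $t=p/\tilde q\le n^4$. Then
$$\mathrm{KL}(p\|\tilde q)=\mathbb E_{\tilde q}[t\ln t-t+1],\qquad D(p,\tilde q)=\mathbb E_{\tilde q}\frac{(t-1)^2}{t+1}.$$
For $t\le2$, we have $t\ln t-t+1\le(t-1)^2\le3(t-1)^2/(t+1)$. For $t\ge2$, we have $t\ln t-t+1\le4t\ln n$ and $t\le6(t-1)^2/(t+1)$. Hence $\mathrm{KL}(p\|\tilde q)\le24\ln n\cdot D(p,\tilde q)$. Convexity gives $D(p,\tilde q)\le D(p,q)+2/n$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.3

For $x\in\Delta(\mathcal A_i)$ and $u,v\in\Delta(\mathcal A_j)$, define
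$$\Lambda_i(x;u,v)=\mathbb E_{y\sim x}\,D\big(O_i(y,u),O_i(y,v)\big).$$
This quantity is nonnegative and linear in $x$. In $(u,v)$, it is symmetric and satisfies the relaxed triangle inequality of Lemma A.1(a).

**A linear program for fixed references.** Fix $g=(g_1,g_2)$. Let $\mathrm{Gain}_i(y)$ be the left side of (2), which is linear in $\mu$.

Take a uniform grid in $[-1,1]$ of mesh at most $\tau/40$. For each player $j$, joint action $a$, observation $o$ of $j$ and grid point $v$, introduce a variable $m_j(a,o,v)\ge0$. Impose $\sum_vm_j(a,o,v)=\mu(a)$. Writing $p=O_j(a_j,a_i)(o)$ and $q=O_j(a_j,y)(o)$, set
$$\mathrm{Test}_i(y)=\sum_{a,o,v}m_j(a,o,v)\big[2(q-p)v-(p+q)v^2\big].$$
Consider the linear program
$$\mathrm{LP}(g):\qquad\min_{\mu,m}\Big\{\max_{i,y}\mathrm{Gain}_i(y)-72b\sum_i\min_y\mathrm{Test}_i(y)\Big\}.$$

Suppose its value is at most $\tau$. Set $f_{j,a}(o)=\sum_v v\,m_j(a,o,v)/\mu(a)$ and $d_i=\min_y\mathrm{Test}_i(y)$. Then (2) holds, and (1) follows from concavity in $v$. If $d_i<0$, replace $d_i$ and all the $f_{j,a}$ by zero, which preserves both inequalities. Finally, $d_i\le2$ because $\psi_f\le2$. It therefore suffices to find $g$ for which the value is at most $\tau$.

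**The dual solution.** Suppose instead that the value exceeds $\tau$. By the minimax theorem, we can replace the maximum and the two inner minima by fixed distributions, and the objective still exceeds $\tau$ for every feasible $(\mu,m)$. Write these distributions as weights $\lambda\in\Delta(\{1,2\})$, deviations $y_i\in\Delta(\mathcal A_i)$ for the gains, and deviations $z_i\in\Delta(\mathcal A_i)$ for the tests. They are computable by linear programming.

Take $\mu$ to be a point mass at $a$. Let $m_j$ select the grid rounding of the function $f^*$ for the pair $O_j(a_j,a_i)$, $O_j(a_j,z_i)$. By Lemma A.1(b),
$$\mathbb E_{y\sim z_i}\mathrm{Test}_i(y)\ge\Lambda_j(a_j;a_i,z_i)-2(\tau/40)^2.$$

Next, round each $z_i$ to a distribution with denominator $O(|\mathcal A_i|/\tau)$, moving it by at most $\tau/2000$ in $\ell_1$. Each of the two roundings costs at most $\tau/4$ in the objective. Hence, for every $a\in\mathcal A$,
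$$\sum_i\lambda_i\Big[Q_i(y_i,a_j)-Q_i(a)+b\,\Lambda_i(y_i;a_j,g_j)\Big]>72b\sum_i\Lambda_i(a_i;a_j,z_j)+\frac\tau2. \tag{3}$$

**The algorithm.** Start with any pure $g$. While the value of $\mathrm{LP}(g)$ exceeds $\tau$, replace $g$ by $z$.

**Contraction.** Suppose two consecutive rounds fail. Let $(\lambda,y,z)$ satisfy (3) with reference $g$, and let $(\lambda',y',z')$ satisfy it with reference $z$. Define the potentials of the two rounds by
$$e=\sum_i\lambda_i\Lambda_i(y_i;z_j,g_j),\qquad e'=\sum_i\lambda_i'\Lambda_i(y_i';z_j',z_j).$$
Choose $x_i\in\Delta(\mathcal A_i)$ with $(\lambda_i+\lambda_i')x_i=\lambda_iy_i+\lambda_i'y_i'$. In particular, $\lambda_iy_i+\lambda_i'y_i'\le2x_i$ coordinatewise. Let
$$Z=\sum_i\mathbb E_{a_j\sim x_j}\Lambda_i(x_i;a_j,z_j),\qquad Z'=\sum_i\mathbb E_{a_j\sim x_j}\Lambda_i(x_i;a_j,z_j').$$

Add the two instances of (3) and average over $a\sim x_1\times x_2$. The payoff terms cancel by the choice of $x$. Dividing by $b\le1$ gives
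$$\sum_i\mathbb E_{a_j\sim x_j}\Big[\lambda_i\Lambda_i(y_i;a_j,g_j)+\lambda_i'\Lambda_i(y_i';a_j,z_j)\Big]>72(Z+Z')+\tau.$$
Since $\Lambda_i(y_i;a_j,g_j)\le4\Lambda_i(y_i;a_j,z_j)+4\Lambda_i(y_i;z_j,g_j)$, the left side is at most $8Z+4e$.

On the other hand, the relaxed triangle inequality through a random $a_j\sim x_j$ gives
$$e'\le2\sum_i\Lambda_i(x_i;z_j',z_j)\le8(Z+Z').$$
Combining these bounds,
$$4e>64(Z+Z')+\tau\ge8e'+\tau.$$

Thus $e'<e/2$ and $e>\tau/4$. The first potential is at most 2, so the algorithm stops after $O(\log(2/\tau))$ rounds. Because $z$ is rounded, every program has polynomial size. ∎

### B.2 The mediator

Set
$$\delta=\frac1{\lceil16/\epsilon\rceil},\qquad L=\lceil34\ln(1/\delta)\rceil,\qquad\kappa=\frac\delta{2L},\qquad b=\frac\kappa{72},\qquad\tau=\frac\delta H.$$

**Safe and punishing policies.** For each $i$, run backward induction in the zero-sum game with rewards $R_i$, rounding each value to within $\tau$. This gives numbers $v_i(h,s)$, with $v_i(H+1,\cdot)=0$, and two Markov policies.

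- The *safe policy* of $i$ ensures $\mathbb E[r_i+v_i(h+1,s')]\ge v_i(h,s)-\tau$ against every action of $j$.
- The *punishing policy* of $j$ ensures $\mathbb E[r_i+v_i(h+1,s')]\le v_i(h,s)+\tau$ against every action of $i$.

For $k\in\{1,2\}$, *terminal pair $k$* consists of the safe policy of $k$ and a Markov best response to it that is optimal from every $(h,s)$.

**Nodes and values.** A *node* is a triple $(h,s,c)$, where $c=(c_1,c_2)\in\{0,\dots,L\}^2\setminus\{(L,L)\}$. It is *active* if $h\le H$ and $c_1,c_2<L$. Write $|c|=c_1+c_2$, and let $c^{+k}$ be $c$ with coordinate $k$ increased by one.

We define values $U_i(h,s,c)$ in order of decreasing $h$, and then of decreasing $|c|$. They are zero when $h=H+1$. When $c_k=L$, they are the values of terminal pair $k$ from $(h,s)$.

At an active node, apply Lemma 3.3 with the observation laws of $(h,s)$ and the payoffs
$$Q_i(a)=R_{i,h}(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}U_i(h+1,s',c).$$
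Each player has at most $n^3$ possible observations at this node. With $d=d_1+d_2$, define
$$U_i(h,s,c)=\frac{\mathbb E_\mu Q_i+\sum_kd_k\,U_i(h,s,c^{+k})}{1+d}. \tag{4}$$
These values are expectations of remaining rewards, so $|U_i|,|Q_i|\le1$. Let $\bar U_i=\mathbb E_{s\sim\rho}U_i(1,s,(0,0))$.

**Tables.** A random *table* $\omega$ has an independent entry for each active node. The entry is "tick $k$" with probability $d_k/(1+d)$, and it is the joint action $a$ with probability $\mu(a)/(1+d)$.

**Definition B.1 (the policy $\sigma_j^\omega$).** Start with $c=(0,0)$ and $W_j=1$. At step $h$, in state $s$, do the following.

1. If $W_j\ge1/\delta$, raise an *alarm* and follow the punishing policy for the rest of the episode.
2. Otherwise, while $(h,s,c)$ is active and its entry is "tick $k$", replace $c$ by $c^{+k}$.
3. If some $c_k=L$, follow player $j$'s part of terminal pair $k$ for the rest of the episode.
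4. Otherwise the entry is a joint action $a$. Play $a_j$, observe $o_j$, and multiply $W_j$ by
$$1+\tfrac18\Big(f_{j,a}(o_j)-\mathbb E_{O_j(a_j,a_i)}f_{j,a}\Big).$$

This policy uses only $\omega$ and player $j$'s own history. We call each reading of a table entry a *move*. No node is read twice in an episode. Hence, when $\omega$ is random, the entry at the current node has its prescribed law conditional on the past.

### B.3 Incentives under the mediator

**Lemma B.2.** *At every node, $U_i(h,s,c)\ge v_i(h,s)-3\delta$.*

*Proof.* Let $E(h,c)=\kappa(2L-|c|)+2\tau(H+1-h)$, which is at most $3\delta$. We prove $U_i\ge v_i-E$ by induction. This is clear when $h=H+1$. In a terminal pair, each player receives at least what its safe policy guarantees, namely $v_i(h,s)-\tau(H+1-h)$.

At an active node, average (2) over $y$ drawn from the safe policy, and drop the nonnegative information term. The induction hypothesis gives
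$$\mathbb E_\mu Q_i\ge v_i(h,s)-\tau-E(h+1,c)-\kappa d-\tau=v_i(h,s)-E(h,c)-\kappa d.$$
It also gives $U_i(h,s,c^{+k})\ge v_i(h,s)-E(h,c)+\kappa$. When these bounds are substituted in (4), the terms $-\kappa d$ and $\kappa\sum_kd_k$ cancel. ∎

**Lemma B.3 (honest play).** *$\mathbb E_\omega V_i^{\sigma^\omega}\ge\bar U_i-4\delta$.*

*Proof.* First disable both alarms. The players' counters agree, since they depend only on the table and the states. By (4), player $i$'s expected reward is $\bar U_i$.

By Lemma A.1(c), $W_1$ and $W_2$ are nonnegative martingales. So the probability that either reaches $1/\delta$ is at most $2\delta$. Enabling the alarms changes play only on this event, and it changes the total reward by at most 2. ∎

Now fix a deterministic policy $\pi$ of player $i$, and run it against $\sigma_j^\omega$ with $\omega$ random. The *mediated phase* ends as soon as $W_j\ge1/\delta$, a counter reaches $L$, or the episode ends. For a step $h$ played in this phase, let $y_h$ be $i$'s action and $a_{j,h}$ be $j$'s action. Let $g_{j,h}$ be the reference action at the corresponding node. Define
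$$p_h=O_i(y_h,a_{j,h}),\qquad q_h=O_i(y_h,g_{j,h}),\qquad I=\sum_{h\text{ mediated}}D(p_h,q_h).$$

**Lemma B.4 (a deviator pays for information).** *For every deterministic $\pi$,*
$$\mathbb E_\omega V_i^{\pi\times\sigma_j^\omega}+b\,\mathbb EI\le\bar U_i+8\delta.$$

*Proof.* At each move, $i$'s pending action $y$ is determined by the past. During the mediated phase, consider
$$M=(\text{reward of }i\text{ so far})+U_i(h,s,c)+b\,(I\text{ so far})-\kappa|c|-\tau(h-1).$$
By (4), its conditional expected change in one move is
$$\frac1{1+d}\Big(\mathbb E_{a\sim\mu}\big[Q_i(y,a_j)-Q_i(a)+b\,D(O_i(y,a_j),O_i(y,g_j))\big]-\kappa d-\tau\Big).$$
This is nonpositive by (2). There are at most $H+2L$ moves, so optional stopping applies. At the end of the phase,
$$\mathbb E\big[(\text{reward so far})+U_i(h,s,c)+bI\big]\le\bar U_i+2\delta. \tag{5}$$

Next consider $\Phi=(17/16)^{c_i}/W_j$. By (1) and Lemma A.1(c), one move multiplies it, in conditional expectation, by at most
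$$\frac{(1-d_i/16)+17d_i/16+d_j}{1+d}=1.$$
If the phase ends with $c_i=L$, then $W_j<1/\delta$, and so $\Phi\ge\delta e^{L/17}\ge1/\delta$. This event therefore has probability at most $\delta$.

It remains to compare $i$'s expected reward after the phase with $U_i(h,s,c)$.

- After an alarm, it is at most $v_i(h,s)+\delta\le U_i+4\delta$, by Lemma B.2.
- If $c_j=L$, then $j$ follows its safe policy and $U_i$ is the best-response value. The expected reward is at most $U_i$.
- If the episode has ended, both quantities are zero.
- If $c_i=L$, it is at most $U_i+2$.

The expected excess is at most $4\delta+2\delta$. Adding this to (5) proves the lemma. ∎

### B.4 Likelihood ratios of transcripts

A *transcript* $\xi$ for player $i$ consists of its trajectory and a list of *flags*. The flags record the step and label of each tick read by $j$, and the step after which $W_j$ reaches $1/\delta$, if there is one. They are used only in the analysis. The number of possible flag lists is at most
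$$N=(2H+1)^{2L}(H+1).$$
The flags determine the mediated steps, the counters at those steps, and the Markov policy that $j$ follows afterwards. In particular, $\xi$ determines each $q_h$.

Let $\ell_\omega(\xi)$ be the probability of $\xi$ when $j$ follows $\sigma_j^\omega$ and $i$ plays the fixed action sequence listed in $\xi$. Write $\xi\sim\pi$ if those actions agree with the deterministic policy $\pi$. Under $\pi\times\sigma_j^\omega$, the probability of $\xi$ is $\ell_\omega(\xi)\mathbf 1\{\xi\sim\pi\}$. We discard transcripts that have probability zero for every table.

Let $\tilde q_h$ be the smoothing of $q_h$ from Lemma A.1(d). At a step after the mediated phase, let $p_h^{\mathrm{M}}$ be the law of $i$'s observation given its action and $j$'s Markov policy. Define the reference weight
$$\nu(\xi)=\frac{\rho(s_1)}N\prod_{h\text{ mediated}}\tilde q_h(o_h)\prod_{h\text{ later}}p_h^{\mathrm M}(o_h).$$
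It is positive and depends on neither $\omega$ nor $\pi$. For fixed flags and fixed $\pi$, the weight $N\nu$ is a product of successive conditional probabilities. Therefore
$$\sum_{\xi\sim\pi}\nu(\xi)\le1. \tag{6}$$

**Lemma B.5.** *Let $\Theta=Nn^{48/b}$. When a deterministic $\pi$ plays against $\sigma_j^\omega$ with $\omega$ random,*
$$\Pr\big[\ell_\omega(\xi)>\Theta\,\nu(\xi)\big]\le\frac b2\,(\mathbb EI+3).$$

*Proof.* Let $X=\sum_{h\text{ mediated}}\ln\big(p_h(o_h)/\tilde q_h(o_h)\big)$. During the mediated phase, $j$'s actions are determined by $\omega$ and the states. Dropping the requirement that the alarm occur as flagged can only increase the probability of the listed observations in that phase. Hence the realized transcript satisfies
$$\ell_\omega(\xi)\le\rho(s_1)\prod_{h\text{ mediated}}p_h(o_h)\prod_{h\text{ later}}p_h^{\mathrm M}(o_h)=Ne^X\nu(\xi).$$

Conditional on the past and the current entry, $o_h$ has law $p_h$. Thus $\mathbb Ee^{-X}\le1$. Also, by Lemma A.1(d) and $H\le n$,
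$$\mathbb EX=\mathbb E\sum_{h\text{ mediated}}\mathrm{KL}(p_h\|\tilde q_h)\le24\ln n\cdot(\mathbb EI+2).$$
Since $\max\{X,0\}\le X+e^{-X}$, Markov's inequality gives
$$\Pr\Big[X>\frac{48\ln n}b\Big]\le\frac{b\,(\mathbb EX+1)}{48\ln n}\le\frac b2(\mathbb EI+3).\qquad∎$$

### B.5 Proof of Theorem 3.1

For each player and each of its transcripts, define
$$\varphi_\xi(\omega)=\min\{\ell_\omega(\xi)/\nu(\xi),\ \Theta\}.$$
Let $\mathcal F$ consist of these functions and the two functions $\omega\mapsto V_i^{\sigma^\omega}$. Call a list $\omega^1,\dots,\omega^T$ *good* if the average of every function in $\mathcal F$ over the list is within $\delta$ of its expectation.

**A good list gives an $\epsilon$-CCE.** Put $\sigma^t=\sigma^{\omega^t}$, and fix $i$ and a deterministic $\pi$. Let $\mathrm{loss}(\xi)\in[0,2]$ be one minus $i$'s total reward in $\xi$. Then
$$\begin{aligned}
1-\frac1T\sum_tV_i^{\pi\times\sigma_j^t}
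&=\sum_{\xi\sim\pi}\mathrm{loss}(\xi)\cdot\frac1T\sum_t\ell_{\omega^t}(\xi)\\
&\ge\sum_{\xi\sim\pi}\mathrm{loss}(\xi)\,\nu(\xi)\,\big(\mathbb E_\omega\varphi_\xi-\delta\big)\\
&\ge\mathbb E\big[\mathrm{loss}(\xi)\,\mathbf 1\{\ell_\omega(\xi)\le\Theta\nu(\xi)\}\big]-2\delta\\
&\ge1-\mathbb E_\omega V_i^{\pi\times\sigma_j^\omega}-b(\mathbb EI+3)-2\delta\\
&\ge1-\bar U_i-11\delta .
\end{aligned}$$
The four inequalities use, in order, goodness, (6), Lemma B.5, and Lemma B.4 together with $3b\le\delta$.

By goodness and Lemma B.3, $\frac1T\sum_tV_i^{\sigma^t}\ge\bar U_i-5\delta$. Hence $\mathrm{Reg}_{i,T}\le16\delta T\le\epsilon T$.

**Generating a good list.** We have $|\mathcal F|\le2Nn^{4H+1}+2\le2^{\mathrm{poly}(n)}$. Each function in $\mathcal F$ takes values in an interval of length $\Theta$, and
$$\log\Theta=O\big(\epsilon^{-1}\log(1/\epsilon)\log n\big)\le\mathrm{poly}(n).$$
We can therefore generate a table from $B=\mathrm{poly}(n)$ fair bits with total variation error at most $\delta/(2\Theta)$. This changes each expectation by at most $\delta/2$.

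Choose an even $r=\mathrm{poly}(n)$ with $r\ge n+\log_2|\mathcal F|$. Let $T$ be the least power of two that is at least $16r\Theta^2/\delta^2$, and take $B\ge\log_2T$. Draw a uniformly random polynomial $F$ of degree less than $r$ over the field with $2^B$ elements. Identify the indices $t$ with distinct field elements, and generate $\omega^t$ from $F(t)$. These tables are $r$-wise independent.

For a function in $\mathcal F$, the $r$th central moment of its sum over the list is the same as under full independence. By integrating Hoeffding's tail bound, this moment is at most $(rT\Theta^2)^{r/2}$. So the average deviates from its mean by more than $\delta/2$ with probability at most
$$\Big(\frac{4r\Theta^2}{T\delta^2}\Big)^{r/2}\le2^{-r}.$$
By a union bound, the list is good with probability at least $1-2^{-n}$. The bound on $\log T$ follows from the bound on $\log\Theta$.

**Running time.** There are $\mathrm{poly}(n)$ nodes. To control bit lengths, round each $Q_i$ to within $\tau/4$ and invoke Lemma 3.3 with tolerance $\tau/2$. Then (2) holds for the unrounded payoffs with tolerance $\tau$, and all stage solutions have bit length bounded by one fixed polynomial. The recursion (4) is linear and acyclic, so the values $U_i$ also have polynomial bit length.

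Given $t$ and a history, a circuit evaluates $F(t)$, generates the table and follows Definition B.1. The statistic $W_j$ is a product of at most $H$ rationals of polynomial length. These circuits can be constructed in time $\mathrm{poly}(n)$. ∎

## C Proofs for Section 4

### C.1 Estimating a model

We use the standard exploration argument of [KS02, BT02].

**Lemma C.1.** *Consider an unknown episodic MDP with at most $n$ steps, $n$ states and $n^2$ actions. Suppose its rewards are deterministic and consist of $O(n)$ bits. Using $\mathrm{poly}(n,1/\alpha,\log(1/\zeta))$ time and episodes of deterministic Markov policies, one can construct a model with the following property. With probability at least $1-\zeta$, every history-dependent policy has trajectory laws in the model and in the MDP that are within total variation distance $\alpha$.*

*Proof.* Call a triple $(h,s,a)$ *known* once it has been visited $m$ times. For a known triple, use its observed reward and the empirical law of its first $m$ transitions. For other triples, use zero reward and arbitrary transitions. Estimate the initial distribution from $m$ episodes.

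For polynomial $m$, all estimates have total variation error at most $\alpha/(4(H+1))$, with probability at least $1-\zeta/2$. Under any policy, the model and the MDP can then be coupled to agree until an unknown triple is reached, except with probability $\alpha/4$.

Repeatedly compute a deterministic Markov policy that maximizes the model's probability of reaching an unknown triple. If this probability is at most $\alpha/2$, stop; the coupling proves the claim. Otherwise play the policy. It reaches an unknown triple with true probability at least $\alpha/4$. At most $mn^4$ episodes can reach one, so the procedure stops within the stated bound with probability at least $1-\zeta/2$. ∎

### C.2 Proof of Theorem 4.1

Let $\alpha=\epsilon/24$. The protocol begins with polynomially many blocks, each of a predetermined polynomial length. We choose these lengths so that all the estimates below hold simultaneously with probability at least $1-2^{-n}$, and we work on that event.

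**Step 1: alternating best responses.** Against a fixed deterministic Markov policy, a player faces an MDP with deterministic rewards. Applying Lemma C.1 with accuracy $\alpha/4$ and planning in the model gives a deterministic Markov $\alpha$-best response.

Player 1 fixes any deterministic Markov policy $x^0$. In four successive blocks, the players learn $\alpha$-best responses: $y^0$ to $x^0$, then $x^1$ to $y^0$, then $y^1$ to $x^1$, and finally $x^2$ to $y^1$. They then play each of the six pairs $(x^k,y^l)$. Each player estimates its own six values to within $\alpha$.

Say that player 2 *hears* if, for some $l$, its estimates for $(x^0,y^l)$ and $(x^1,y^l)$ differ by more than $3\alpha$. Say that player 1 *hears* if, for some $k\in\{1,2\}$, its estimates for $(x^k,y^0)$ and $(x^k,y^1)$ differ by more than $3\alpha$.

If player 2 does not hear, the corresponding true values differ by at most $5\alpha$. Writing $V_2(x,y)$ for $V_2^{x\times y}$, we get
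$$V_2(x^1,y^0)\ge V_2(x^0,y^0)-5\alpha\ge V_2(x^0,y^1)-6\alpha\ge V_2(x^1,y^1)-11\alpha.$$
Thus $(x^1,y^0)$ is a $12\alpha$-Nash equilibrium. In the same way, if player 1 does not hear, then
$$V_1(x^1,y^1)\ge V_1(x^1,y^0)-5\alpha\ge V_1(x^2,y^0)-6\alpha\ge V_1(x^2,y^1)-11\alpha,$$
so $(x^1,y^1)$ is a $12\alpha$-Nash equilibrium.

**Step 2: agreeing on a case.** Player 1 sends a bit $\beta$ by playing $x^\beta$ for one block. Player 2 sends it by playing $y^\beta$. A receiver who hears plays the policy that witnessed this, estimates its value to within $\alpha/2$, and selects the nearer of its two stored estimates. The correct stored estimate is within $3\alpha/2$, and the two are more than $3\alpha$ apart, so the bit is decoded correctly.

Each player in turn sends one bit stating whether it hears. A player who hears now knows whether both do, and a player who does not hear already knows that they do not both hear.

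Suppose they do not both hear. Then player 1 plays $x^1$ forever. Player 2 plays $y^1$ forever if it hears, and $y^0$ otherwise. In each case the resulting pair is a $12\alpha$-Nash equilibrium, so every later episode adds at most $\epsilon/2$ to either regret.

**Step 3: both players hear.** The players can now exchange messages at a polynomial cost per bit. Player 2 sends its number of actions. Player 1 then runs Lemma C.1, with accuracy $\alpha$, on the MDP whose actions are joint actions and whose rewards are pairs. Before each exploration episode, player 1 sends player 2 its part of the joint policy. Afterwards, player 2 reports its rewards.

This produces a game $\widehat{\mathcal G}$ of size $\mathrm{poly}(n)$. Every pair of policies is a history-dependent policy of the joint MDP, so its values in $\mathcal G$ and $\widehat{\mathcal G}$ differ by at most $2\alpha$.

Player 1 applies Theorem 3.1 to $\widehat{\mathcal G}$ with accuracy $\epsilon/2$, using private coins. It sends $T$ and the second circuit to player 2. The policies are extended arbitrarily to histories that are impossible in $\widehat{\mathcal G}$. Except with additional probability $2^{-n}$, they form a $T$-sparse CCE of $\mathcal G$ with accuracy $\epsilon/2+4\alpha=2\epsilon/3$. The players then cycle through $\sigma^1,\dots,\sigma^T$.

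**Regret.** Let $K_1=\mathrm{poly}(n)$ bound the number of preliminary episodes. Against any fixed deviation, a complete cycle contributes at most $2\epsilon T/3$. Each preliminary episode, and each episode of an incomplete cycle, contributes at most 2. In all cases,
$$\mathrm{Reg}_{i,K}\le\frac{2\epsilon}3K+2(K_1+T).$$
This is at most $\epsilon K$ whenever $K\ge K_0:=6(K_1+T)/\epsilon=n^{O(\epsilon^{-1}\log(1/\epsilon))}$. ∎
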